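\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\un}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\mathfrak{s}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textit{#1}}\ }

\begin{document}
\title{Worst-case bias amplification in the last iterate of CV@R mirror descent is exponential in the number of assets, with base two}
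\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the stochastic mirror descent of Costa, Gadat and Huang for CV@R penalized allocation among $m$ assets, with Robbins--Monro step sizes and returns with bounded second moments. The law of the simulated returns may change at each iteration, but stays within Wasserstein distance $\delta$ of the true law. The averaged iterate then has asymptotic error $O(\delta)$, whatever $m$. We show that the worst-case asymptotic error of the last iterate grows exponentially with $m$, and we identify the base. Almost surely, the upper limit of this error is $O((2^m+\log(1/\delta))\delta)$. Conversely, for every $\varepsilon\in(0,1)$ and all large $m$, we construct bounded returns and a deterministic, time-varying bias for which it is at least $c_\varepsilon\min\{1,(2-\varepsilon)^m\delta\}$. Both results hold at any fixed risk level and penalty.
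\end{abstract}

\section{Introduction}

How accurately must a market be simulated before one can trust the current position of an allocation algorithm? Costa, Gadat and Huang \cite{CGH} minimize a mean--CV@R criterion over the simplex with an entropic stochastic mirror descent (SMD) fed with biased samples, and they pay particular attention to the number $m$ of assets. Their quantitative guarantees concern the Ces\`aro average. For the iterate itself they prove almost sure convergence under a much stronger hypothesis, namely that the biases form a convergent series \cite[Theorem 2, $iii)$]{CGH}. We determine how much bias the last iterate can tolerate, as a function of $m$.

Averaged mirror descent is well understood, with unbiased gradients \cite{NJLS} and with biased ones \cite{Hu}: the bias is simply added to the error. Almost sure convergence of the last iterate with unbiased gradients is studied in \cite{Zhou}. For Euclidean stochastic gradient methods, Tadi\'c and Doucet \cite{TD} bound the asymptotic effect of a persistent bias, with constants that depend on the objective. Without bias, the last iterate of stochastic gradient descent with the usual step sizes loses a factor logarithmic in the horizon \cite{SZ,HLPR}.

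Entropic updates are also known to be fragile. Schlisselberg et al.\ \cite{SSKM} show that their proximal steps may have to be solved with an accuracy exponential in the horizon. Vansover-Hager et al.\ \cite{VSSK} show that a perturbation of the initial point can grow exponentially in time. In games, the long memory of these updates slows down convergence \cite{Cai}. Closest in spirit to our construction, Anagnostides et al.\ \cite{APPS} use this memory, together with long paths without shortcuts, to obtain exponential convergence times in potential games, where the objective is not convex. Our objective is convex and our proximal steps are exact. The question is whether a small bias can repeatedly drive the iterate \emph{uphill}, away from the optimum, and how few assets are needed for this. We are not aware of an earlier answer.

Our main results hold for Robbins--Monro step sizes and returns with bounded second moments.
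\begin{itemize}
\item If the Wasserstein bias is eventually at most $\delta$, the asymptotic error of the last iterate is at most $C(2^m+\log(1/\delta))\delta$. In particular, the values converge to the optimum as soon as the bias tends to zero, with no summability condition.
\item The base $2$ cannot be lowered. For large $m$, there are bounded returns and a time-varying bias of size $\delta$ for which the error exceeds $c_\varepsilon\min\{1,(2-\varepsilon)^m\delta\}$ infinitely often. For $\delta\le4^{-m}$, the factor $2^m$ is reached up to a power of $m$.
\end{itemize}
In the worst case, therefore, each additional asset costs the last iterate one binary digit of simulation accuracy, while it costs the averaged iterate nothing. The examples are designed for this purpose, and Remark \ref{rem:scope} discusses their scope.

Section \ref{sec:results} presents the algorithm and states the two bounds. Section \ref{sec:portfolios} describes the portfolios behind the lower bound, and a simpler example with geometric Brownian assets. The proofs are given in Appendices \ref{app:upper}, \ref{app:track} and \ref{app:construction}.

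\section{CV@R penalized optimization with a persistent bias}\label{sec:results}

\subsection{Model and algorithm}

Let $m\ge2$, let $\Delta_m$ be the probability simplex of $\R^m$, and let $\one=(1,\dots,1)$. We fix a penalty $\lambda>0$, a tail probability $a\in(0,1)$ and a sign $\sg\in\{-1,1\}$. For a law $\nu$ of the return vector $Z$, the Rockafellar--Uryasev form \cite{RU} of the criterion is
$$
p^\nu(u,\theta)=\E_\nu\Big[-\ip{Z}{u}+\lambda\theta+\frac{\lambda}{a}\big(\sg\ip{Z}{u}-\theta\big)^+\Big].
$$
The choice $(\sg,a)=(1,1-\alpha)$ gives the function $p_\lambda$ of \cite{CGH}. The choice $(\sg,a)=(-1,\alpha)$ penalizes the mean loss in the worst fraction $\alpha$ of the scenarios. We treat both at once. From now on $\nu$ is the true law, and
$$
p=p^\nu,\qquad J(u)=\min_\theta p(u,\theta),\qquad p^\star=\min_{u\in\Delta_m}J(u),\qquad L=1+\lambda/a .
$$
The letters $c,C$ denote positive constants that depend only on $(\lambda,a,\sg)$.

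Algorithm 1 of \cite{CGH} starts from a point $X_0=(U_0,\theta_0)\in\Delta_m\times\R$, where all coordinates of $U_0$ are positive. Given $X_k=(U_k,\theta_k)$, it draws $\hat Z^{k+1}$ and computes
$$
\hat g_{k+1,1}=-\hat Z^{k+1}+\frac{\lambda\sg}{a}\hat Z^{k+1}\un_{\sg\ip{\hat Z^{k+1}}{U_k}\ge\theta_k},\qquad
\hat g_{k+1,2}=\lambda-\frac{\lambda}{a}\un_{\sg\ip{\hat Z^{k+1}}{U_k}\ge\theta_k}.
$$
With coordinatewise operations, the update is
\begin{equation}\label{eq:smd}
U_{k+1}=\frac{U_ke^{-\eta_{k+1}\hat g_{k+1,1}}}{\|U_ke^{-\eta_{k+1}\hat g_{k+1,1}}\|_1},\qquad \theta_{k+1}=\theta_k-\eta_{k+1}\hat g_{k+1,2}.
\end{equation}
We write $\tau_k=\eta_1+\dots+\eta_k$, and $\bar X_k=\tau_k^{-1}\sum_{i<k}\eta_{i+1}X_i$ for the averaged iterate.

\begin{assumption}\label{hyp}
\textbf{Step sizes and samples.}
The step sizes are positive and deterministic, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$. The vectors $\hat Z^k$ are independent, with laws $\nu_k$. Every coordinate of $Z$ and of each $\hat Z^k$ has second moment at most $1$.
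\end{assumption}

The bias is $\delta_k=\mathcal W_1(\nu_k,\nu)$, computed for the supremum norm of $\R^m$. It is at most its Euclidean counterpart. The integrand of $p^\nu$ is $L$-Lipschitz in $Z$ for this norm, so
\begin{equation}\label{eq:valuebias}
|p^{\nu_k}-p|\le L\delta_k\quad\text{on }\Delta_m\times\R .
\end{equation}

\subsection{Asymptotic error of the last iterate}

\begin{theorem}[Upper bound]\label{th:upper}
Suppose that Assumption \ref{hyp} holds and that $\delta_k\le\delta$ for all large $k$, where $\delta\in(0,1/2]$. Then, almost surely:
\begin{itemize}
\item[$i)$] $\limsup_k p(\bar X_k)-p^\star\le2L\delta$;
\item[$ii)$] $\limsup_k p(X_k)-p^\star\le C\min\big\{1,\,(2^m+\log(1/\delta))\,\delta\big\}$.
\end{itemize}
\end{theorem}

Item $i)$ is standard and is stated for comparison. Since $(X_k)$ is almost surely bounded (Lemma \ref{lem:path}), item $ii)$ has the following consequence.

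\begin{corollary}\label{cor:vanishing}
Under Assumption \ref{hyp}, if $\delta_k\to0$ then $p(X_k)\to p^\star$ almost surely. If in addition $p$ has a unique minimizer on $\Delta_m\times\R$, then $X_k$ converges to it almost surely.
\end{corollary}

In comparison, \cite[Theorem 2, $iii)$]{CGH} assumes $\sum(\sqrt{\delta_k}+\upsilon_k)<\infty$, where $\upsilon_k$ bounds the bias of $\E[\ip Zu\un_{\ip Zu\ge\theta}]$ uniformly in $(u,\theta)$. It does not assume uniqueness of the minimizer.

For the lower bound we use a much stronger notion of closeness. If $\nu$ is carried by $[-1,1]^m$, we call a law $\nu'$ \emph{$\delta$-faithful} when it has a density with respect to $\nu$ and
$$
\Big|\frac{d\nu'}{d\nu}-1\Big|\le\frac{\delta}{m}.
$$
Such a law satisfies both conditions of \cite[Assumption 1]{CGH} with $\delta_k=\upsilon_k=\delta$, even for the Euclidean Wasserstein distance.

\begin{definition}
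An error $H$ is \emph{attained at $(m,\delta)$} if there are an absolutely continuous law $\nu$ on $[-1,1]^m$ and a finite set of $\delta$-faithful laws with the following property. For all step sizes as in Assumption \ref{hyp}, some deterministic sequence $(\nu_k)$ in this set gives, from every starting point,
$$
\limsup_{k\to\infty}J(U_k)-p^\star\ge H\quad\text{almost surely.}
$$
\end{definition}

Note that $p(X_k)\ge J(U_k)$. The error is thus an error in the portfolio, and no choice of $\theta$ can repair it.

\begin{theorem}[Lower bound]\label{th:lower}
Fix any $(\lambda,a,\sg)$.
\begin{itemize}
\item[$i)$] For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $m_\varepsilon$ such that the error $c_\varepsilon\min\{1,(2-\varepsilon)^m\delta\}$ is attained at $(m,\delta)$ for all $m\ge m_\varepsilon$ and $\delta\in(0,1/2]$.
\item[$ii)$] For all large $m$ and all $\delta\in(0,4^{-m}]$, the error $c\,m^{-18}\,2^m\delta$ is attained at $(m,\delta)$.
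\end{itemize}
\end{theorem}

The two theorems locate a threshold. With $\delta=2^{-\kappa m}$ and $m\to\infty$, the worst asymptotic error of the last iterate tends to zero if $\kappa>1$, and stays bounded away from zero if $0<\kappa<1$. In particular, it admits no bound of the form $\mathrm{poly}(m)\,\delta^\beta$ with $\beta>0$.

\begin{remark}\label{rem:scope}
The variation of the bias in time is essential. If $\nu_k=\nu'$ for all $k$, Corollary \ref{cor:vanishing} applied to $\nu'$, together with \eqref{eq:valuebias}, bounds the asymptotic error by $2L\delta$. Hence an Euler scheme with a fixed step does not produce this phenomenon. Moreover, Theorem \ref{th:lower} is asymptotic. Its excursions are prepared over very long periods, and we make no claim about runs of practical length. We also leave open whether the term $\log(1/\delta)$ in Theorem \ref{th:upper} is needed.
\end{remark}

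\section{Portfolios that amplify the bias}\label{sec:portfolios}

\subsection{Chains of portfolios}

An asset whose weight has fallen to $e^{-T}$ needs a time of order at least $T$ to come back, however attractive it becomes. A small bias can remove an asset to which the criterion is almost indifferent. While that asset is absent, another one may become dispensable and be removed in turn, on a shorter time scale. The next definition describes when this can be repeated.

\begin{definition}\label{def:chain}
Let $\nu$ be absolutely continuous and let $\omega>0$. Consider points $x_j=(u_j,\vartheta_j)\in\Delta_m\times\R$, $0\le j<N$. Let $S_j$ be the support of $u_j$, and set $S_{-1}=\{1,\dots,m\}$. These points form an \emph{$\omega$-chain} if $\partial_\theta p(x_j)=0$ and there are vectors $r_j\in\partial_up(x_j)+\R\one$ such that
\begin{equation}\label{eq:chain}
r_j(i)\le\omega\ \text{ for all } i,\qquad r_j(i)\ge-\omega\ \text{ for } i\in S_{j-1}\cup S_j .
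\end{equation}
Let $\mathcal N$ be a family of absolutely continuous laws whose coordinates have second moments at most $1$. It \emph{steers} the chain if, for every $j$ and every $b$ with $\|b\|_\infty\le2\omega$, there are $\nu'\in\mathcal N$ and $\vartheta'\in\R$ with
$$
\partial_\theta p^{\nu'}(u_j,\vartheta')=0,\qquad \partial_up^{\nu'}(u_j,\vartheta')=\partial_up(x_j)+b .
$$
\end{definition}

Outside $S_{j-1}\cup S_j$ the coordinates of $r_j$ may be very negative, so $u_j$ may be far from optimal.

\begin{proposition}\label{prop:track}
Suppose that $\mathcal N$ steers an $\omega$-chain $x_0,\dots,x_{N-1}$. There are $N$ laws in $\mathcal N$ such that, for all step sizes as in Assumption \ref{hyp}, some deterministic sequence $(\nu_k)$ of these laws gives, from every starting point and almost surely,
$$
\limsup_k\sum_{i\in S_{N-1}}U_k(i)=1,\qquad \limsup_kJ(U_k)-p^\star\ge p(x_{N-1})-p(x_0)-2\omega .
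$$
\end{proposition}

\subsection{Geometric Brownian assets}

A chain of length $m$ already appears among geometric Brownian motions, the risky assets of \cite[Section 3]{CGH}. Let $W$ be a standard Brownian motion and put
\begin{equation}\label{eq:gbm}
Z_i=e^{W(v_i)-v_i/2}-1,\qquad v_i=\frac{m+i}{4m},\qquad 1\le i\le m.
\end{equation}
This is the law of the returns at time $1$ of driftless geometric Brownian motions with volatilities $\sqrt{v_i}$ and correlations $\sqrt{v_i/v_j}$ for $i\le j$. Let $e_1,\dots,e_m$ be the vertices of $\Delta_m$.

\begin{proposition}\label{prop:gbm}
In model \eqref{eq:gbm}, the vertex $e_m$ maximizes $J$ on $\Delta_m$, and $J(e_m)-p^\star\ge c$. Suppose that $\sg\lambda\neq1$ and that $m$ is large. For all step sizes as in Assumption \ref{hyp}, there are deterministic vectors $\beta_k$ with $\|\beta_k\|_\infty\le C/m$ such that, if $\hat Z^k$ has the law of $Z+\beta_k$, then $e_m$ is almost surely a limit point of $(U_k)$.
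\end{proposition}

A bias of order $1/m$ thus brings the algorithm arbitrarily close to the worst portfolio infinitely often.

\subsection{An exponentially long chain}

The previous example uses each asset once. To prove Theorem \ref{th:lower} we group the assets in $n$ blocks. The support of the portfolio in each block encodes one digit of a counter in base $Q$. At a fixed risk level, the functions that we can build into the criterion are sums of positive parts of linear forms with bounded total norm. The point of the next result is that the total norm does not depend on $n$, although the chain has length $Q^n$ and height at least $1/2$.

\begin{proposition}\label{prop:counter}
For integers $q\ge4$ and $n\ge1$, put
$$
Q=\binom{q}{\lfloor q/2\rfloor},\quad B=q+\lceil19\log q\rceil+3,\quad N=Q^n,\quad \Lambda=50BQ,\quad \omega_0=4B(2/Q)^n .
$$
If $m\ge nB+2$, there are finitely many vectors $h_l\in\R^m$ and points $u_0,\dots,u_{N-1}\in\Delta_m$ such that $f(u)=\sum_l\ip{h_l}{u}^+$ satisfies:
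\begin{itemize}
\item[$i)$] $\sum_l\|h_l\|_\infty\le\Lambda$, and $\ip{h_l}{u_j}\ne0$ for all $l$ and $j$;
\item[$ii)$] $f(u_0)=0$ and $f(u_{N-1})\ge1/2$;
\item[$iii)$] some vectors $r_j\in\nabla f(u_j)+\R\one$ satisfy \eqref{eq:chain} with $\omega=\omega_0$.
\end{itemize}
\end{proposition}

The counter is built from an iterated zigzag map. Obtaining exponentially many linear pieces by repeated folding is a familiar device \cite{BN,Tel}. The digits are encoded with the checksum of Graham and Sloane \cite{GS} and a cover-free family in the sense of \cite{EFF}.

\appendix

\section{Proof of the upper bound}\label{app:upper}

\subsection{Pathwise estimates}

We use the Bregman divergence
$$
\D\big((u,\theta),(u',\theta')\big)=\sum_iu_i\log\frac{u_i}{u_i'}+\frac{(\theta-\theta')^2}{2}.
$$
Let $(\mathcal F_k)$ be the filtration of the samples and $g_{k+1}=\E[\hat g_{k+1}\mid\mathcal F_k]$. This is a subgradient of $p^{\nu_{k+1}}$ at $X_k$, with $\|g_{k+1}\|_\infty\le L$. The functions $p$ and $p^{\nu_k}$ are $L$-Lipschitz for the $\ell^1$ norm. For $t\in[\tau_k,\tau_{k+1})$ we set
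$$
X(t)=(U(t),\theta(t))=X_k,\quad p_t=p^{\nu_{k+1}},\quad G(t)=g_{k+1,1},\quad \Gamma_i(t)=-\log U_i(t).
$$
Finally, let $R=(2/\min\{a,1-a\})^{1/2}$ and $\K=\Delta_m\times[-R-1,R+1]$.

\begin{lemma}\label{lem:path}
Under Assumption \ref{hyp}, almost surely, $X(t)\in\K$ for large $t$, and there is a function $\epsilon(s)\to0$ such that, for all large $s$, all $t\ge s$ and all $x\in\K$,
\begin{gather}
\int_s^t\big(p_{t'}(X(t'))-p_{t'}(x)\big)dt'\le\D(x,X(s))-\D(x,X(t))+\epsilon(s),\label{eq:regret}\\
\operatorname{dist}\Big(\Gamma(t)-\Gamma(s)-\int_s^tG(t')dt',\ \R\one\Big)\le\epsilon(s),\label{eq:dual}\\
\|\Gamma(t)-\Gamma(s)\|_\infty\le2L(t-s)+\epsilon(s).\label{eq:speed}
\end{gather}
\end{lemma}

\begin{proof}
The martingale $M_n=\sum_{k\le n}\eta_k(\hat g_k-g_k)$ is bounded in $L^2$. Almost surely it converges, and $\sum\eta_k^2\|\hat g_k\|_2^2<\infty$.

For each of our laws and each $u\in\Delta_m$, Chebyshev's inequality gives
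\begin{equation}\label{eq:cheb}
\PP(|\ip Zu|\ge R)\le\min\{a,1-a\}/2 .
\end{equation}
Hence $g_{k+1,2}\ge c$ if $\theta_k\ge R$, and $g_{k+1,2}\le-c$ if $\theta_k\le-R$. Since $M_n$ converges and $\sum\eta_k=\infty$, every excursion of $\theta_k$ above $R$ ends. An excursion starting at step $k$ stays below $R+L\eta_k+\sup_{n\ge k}\|M_n-M_k\|_\infty$. The same argument applies below $-R$, so $\limsup|\theta_k|\le R$.

In particular $(X_k)$ is bounded. The martingale $\sum\eta_{k+1}\ip{\hat g_{k+1}-g_{k+1}}{X_k}$ therefore has finite predictable quadratic variation and converges almost surely. We now sum the standard mirror descent inequality \cite[Lemma 2.1]{NJLS},
$$
\eta_{k+1}\ip{\hat g_{k+1}}{X_k-x}\le\D(x,X_k)-\D(x,X_{k+1})+\tfrac12\eta_{k+1}^2\|\hat g_{k+1}\|_2^2 .
$$
Replacing $\hat g$ by $g$ changes the sum by increments of the two martingales, which tend to zero uniformly in $t\ge s$ and $x\in\K$. Passing from sums to integrals costs at most a constant times the two step sizes at the end points. The subgradient inequality then gives \eqref{eq:regret}.

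Let $Y$ be the sum of the vectors $\eta_{k}\hat g_{k,1}$ over the updates made between $s$ and $t$. By \eqref{eq:smd},
$$
\Gamma(t)-\Gamma(s)=Y+\log\ip{U(s)}{e^{-Y}}\,\one .
$$
The logarithm is at most $\|Y\|_\infty$ in absolute value, and $Y-\int_s^tG\to0$ uniformly in $t\ge s$. This proves \eqref{eq:dual} and \eqref{eq:speed}.
\end{proof}

Inequality \eqref{eq:cheb} also shows that, for each of our laws $\nu'$ and each $u\in\Delta_m$, every minimizer of $p^{\nu'}(u,\cdot)$ lies in $[-R,R]$.

\subsection{Proof of Theorem \ref{th:upper}}

We work on the event of Lemma \ref{lem:path}. Put $\omega=L\delta$ and $P(t)=p(X(t))$. By \eqref{eq:valuebias}, there is $s_0$ such that, for $t\ge s\ge s_0$, we have $X(s)\in\K$, inequality \eqref{eq:speed} holds with $\delta^2$ in place of $\epsilon(s)$, and
\begin{equation}\label{eq:regretP}
\int_s^t(P(t')-p(x))dt'\le\D(x,X(s))-\D(x,X(t))+2\omega(t-s)+\delta^2\qquad(x\in\K).
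\end{equation}
Take for $x$ a minimizer of $p$. The mean of $P$ over $[s_0,t]$ is then at most $p^\star+2\omega+o(1)$, and Jensen's inequality gives $i)$. Also $p-p^\star\le C$ on $\K$, which gives the first bound in $ii)$.

For the second bound, fix any $t$ so large that this mean is at most $p^\star+3\omega$ and $t-s_0\ge2\delta^{-2}$. Let $h_l=2^{-l}(t-s_0)$. Let $l_1$ be the last index with $h_l\ge2\delta^{-2}$, and $l_2>l_1$ the last index with $h_l\ge\delta$. Define
$$
\mu_l=\min_{[t-h_l,t]}P=P(s_l),\qquad s_l\in[t-h_l,t].
$$
The sequence $(\mu_l)$ is nondecreasing, and $\mu_0\le p^\star+3\omega$. The first two steps use a past iterate as comparator, an idea taken from \cite{SZ}.

\step{Step 1: The shortest scale.}
Apply \eqref{eq:regretP} with $s=s_{l_2}$ and $x=X(s)$. The integrand is nonnegative and $t-s<2\delta$, so $\D(X(s),X(t))\le C\delta^2$. Pinsker's inequality gives $\|X(t)-X(s)\|_1\le C\delta$. Hence $P(t)\le\mu_{l_2}+C\delta$.

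\step{Step 2: One scale costs at most $5\omega$.}
Call $l<l_2$ \emph{active} if $\mu_{l+1}>\mu_l$. In that case $t-s_l>h_{l+1}$. Inequality \eqref{eq:regretP} with $s=s_l$ and $x=X(s_l)$ yields
$$
h_{l+1}(\mu_{l+1}-\mu_l)\le2\omega h_l+\delta^2\le5\omega h_{l+1}.
$$
In particular, $\mu_{l_2}-\mu_{l_1+1}\le C\delta\log(1/\delta)$.

\step{Step 3: All the long scales together cost at most $C2^m\delta$.}
To each active $l\le l_1$ we attach the set
$$
A_l=\{i:\ \Gamma_i(s_l)-\Gamma_i(t)>\omega(t-s_l)\}\subset\{1,\dots,m\}.
$$
Suppose that $k<l\le l_1$ are active and that $A_k=A_l$. Put $h=t-s_l$, so that $t-s_k\ge h\ge\delta^{-2}$. Apply \eqref{eq:regretP} on $[s_l,t]$ with $x=X(s_k)$:
$$
h(\mu_l-\mu_k)\le\sum_iU_i(s_k)\big(\Gamma_i(s_l)-\Gamma_i(t)\big)+2(R+1)^2+2\omega h+\delta^2 .
$$
The indices outside $A_l$ contribute at most $\omega h$ to the sum. For $i\in A_l=A_k$ we have $U_i(s_k)\le U_i(t)e^{-\omega h}$. By \eqref{eq:speed}, these indices contribute at most
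$$
e^{-\omega h}(2Lh+\delta^2)\le\frac{2Lh+\delta^2}{\omega h}\le\frac3\delta .
$$
Dividing by $h\ge\delta^{-2}$ gives $\mu_l-\mu_k\le C\delta$.

Now group the active indices $l\le l_1$ according to $A_l$. If a group has first element $k$ and last element $l$, its increments add up to at most $\mu_{l+1}-\mu_k\le C\delta+5\omega$. There are at most $2^m$ groups, so $\mu_{l_1+1}-\mu_0\le C2^m\delta$.

The three steps give $P(t)-p^\star\le C(2^m+\log(1/\delta))\delta$ for all large $t$. \hfill$\square$

\section{Proof that the algorithm follows a chain}\label{app:track}

We prove Proposition \ref{prop:track}. After rescaling, the vector $\Gamma$ will follow a prescribed piecewise linear path. Piecewise linear limits of the dual variable also occur in the study of unperturbed mirror flows \cite{PF}.

\step{Step 1: The path, built backwards.}
Let $z_N$ be the indicator vector of the complement of $S_{N-1}$. Suppose that $z_{j+1}\ge0$ has been defined and vanishes on $S_j$. Put $\ell_j=(1+\|z_{j+1}\|_\infty)/\omega$ and
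$$
z_j(i)=\begin{cases}0&\text{if } i\in S_{j-1}\cup S_j,\\ \ell_j\max\{-r_j(i),0\}&\text{otherwise,}\end{cases}
\qquad w_j=\frac{z_{j+1}-z_j}{\ell_j},\qquad b_j=w_j-r_j .
$$
On $S_{j-1}\cup S_j$ we have $b_j=z_{j+1}/\ell_j-r_j$. Elsewhere $b_j=z_{j+1}/\ell_j-r_j^+$. In both cases \eqref{eq:chain} gives $|b_j(i)|\le2\omega$. Moreover,
$$
z_0=0,\qquad \ip{z_j}{u_j}=\ip{w_j}{u_j}=0 .
$$
Since $\mathcal N$ steers the chain, there are a law $\nu^{(j)}\in\mathcal N$, with criterion $p^{(j)}$, and a point $x_j'=(u_j,\vartheta_j')$ such that
$$
\partial_\theta p^{(j)}(x'_j)=0,\qquad \partial_up^{(j)}(x_j')\in w_j+\R\one .
$$
The first equality implies $x_j'\in\K$.

\step{Step 2: The sequence of laws.}
Define times by $t_{1,0}=0$ and
$$
T_n=n(1+t_{n,0}),\qquad t_{n,j+1}=t_{n,j}+T_n\ell_j,\qquad t_{n+1,0}=t_{n,N}.
$$
Set $\nu_{k+1}=\nu^{(j)}$ when $\tau_k\in[t_{n,j},t_{n,j+1})$. Then $p_t=p^{(j)}$ on this interval, except on an initial part whose length tends to zero as $n\to\infty$. That part contributes $o(1)$ to the integrals below.

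We claim that, on the event of Lemma \ref{lem:path},
\begin{equation}\label{eq:claim}
\Gamma(t_{n,j})/T_n\longrightarrow z_j\quad\text{as }n\to\infty,\qquad 0\le j\le N .
\end{equation}
For $j=0$, this holds because \eqref{eq:speed} gives $\Gamma(t_{n,0})=O(1+t_{n,0})$.

\step{Step 3: From $j$ to $j+1$.}
Assume \eqref{eq:claim} for some $j<N$. Consider the nonnegative function
$$
\Psi(x)=p^{(j)}(x)-p^{(j)}(x_j')-\ip{\nabla p^{(j)}(x_j')}{x-x_j'},\qquad x\in\R^{m+1}.
$$
For $x=(u,\theta)\in\K$ it equals $p^{(j)}(x)-p^{(j)}(x_j')-\ip{w_j}{u}$. As $\nu^{(j)}$ is absolutely continuous, $\Psi$ is $C^1$ near $\K$, and its gradient vanishes at its zeros in $\K$. By compactness, for each $\epsilon'>0$ there is a finite $C'$ such that
\begin{equation}\label{eq:gap}
\|\nabla p^{(j)}(x)-\nabla p^{(j)}(x_j')\|_\infty\le\epsilon'+C'\Psi(x),\qquad x\in\K .
\end{equation}

Let $\gamma_n(\sigma)=\Gamma(t_{n,j}+T_n\sigma)/T_n$ for $\sigma\in[0,\ell_j]$. By \eqref{eq:speed} and the Arzel\`a--Ascoli argument, every subsequence of $(\gamma_n)$ has a further subsequence that converges uniformly to a Lipschitz function $\gamma$. We work along the latter. We have $\gamma(0)=z_j$, and $\min_i\gamma_i(\sigma)=0$ because $0\le\min_i\Gamma_i\le\log m$. It suffices to show that $\gamma(\sigma)=z_j+\sigma w_j$ on $[0,\ell_j]$.

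Let $[0,\sigma_0]$ be the largest interval on which this identity holds, and suppose that $\sigma_0<\ell_j$. If $w_j(i)<0$, then on $[0,\sigma_0]$
$$
\gamma_i(\sigma)=z_{j+1}(i)+(\ell_j-\sigma)|w_j(i)|>0 .
$$
By continuity, all such coordinates stay bounded away from zero on $[0,\sigma_1]$ for some $\sigma_1\in(\sigma_0,\ell_j)$. The corresponding weights $U_i(t)$ tend to zero uniformly on $\mathcal I_n=[t_{n,j},t_{n,j}+T_n\sigma_1]$. Hence $\ip{w_j}{U(t)}\ge-o(1)$ uniformly on $\mathcal I_n$. Using \eqref{eq:regret} with $x=x_j'$, we get
$$
\int_{\mathcal I_n}\Psi(X(t))dt\le\D(x_j',X(t_{n,j}))+o(T_n)\le\ip{u_j}{\Gamma(t_{n,j})}+o(T_n)=o(T_n),
$$
where the last equality uses $\ip{z_j}{u_j}=0$. Then \eqref{eq:gap} gives
$$
\int_{\mathcal I_n}\|G(t)-\partial_up^{(j)}(x_j')\|_\infty\,dt=o(T_n).
$$
By \eqref{eq:dual}, the vectors $\gamma(\sigma)$ and $z_j+\sigma w_j$ differ by a multiple of $\one$ for $\sigma\le\sigma_1$. The second vector is nonnegative and vanishes on $S_j$. Both therefore have smallest coordinate $0$, so they are equal. This contradicts the choice of $\sigma_0$ and proves \eqref{eq:claim}.

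\step{Step 4: Conclusion.}
By \eqref{eq:claim} with $j=N$, the mass of $U(t_{n,N})$ outside $S_{N-1}$ tends to zero. Convexity and $\partial_\theta p(x_{N-1})=0$ give
$$
J(u)\ge p(x_{N-1})+\ip{r_{N-1}}{u-u_{N-1}},\qquad u\in\Delta_m .
$$
Since $|r_{N-1}|\le\omega$ on $S_{N-1}$, we obtain $\liminf_nJ(U(t_{n,N}))\ge p(x_{N-1})-2\omega$. Finally, $p^\star\le p(x_0)$. \hfill$\square$

\section{Proofs for the constructed portfolios}\label{app:construction}

\subsection{Proof of Proposition \ref{prop:gbm}}

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(a)$. The event $\Omega_j=\{\sg W(v_j)\ge-z\sqrt{v_j}\}$ has probability $a$ and can be written as $\{\sg Z_j\ge\vartheta_j\}$. Thus $\partial_\theta p(e_j,\vartheta_j)=0$. We have $\E Z=0$, and the Cameron--Martin formula gives
$$
\partial_{u_i}p(e_j,\vartheta_j)=\psi\Big(\frac{\min\{v_i,v_j\}}{\sqrt{v_j}}\Big),\qquad\text{where }\ \psi(y)=\frac{\lambda\sg}{a}\big(\Phi(z+\sg y)-a\big).
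$$
Likewise $J(e_j)=\psi(\sqrt{v_j})$. Note that $0<\psi'\le\lambda/a$. Since $J$ is convex, it is maximal at $e_m$, and $J(e_m)-J(e_1)\ge\psi(\sqrt{1/2})-\psi(\sqrt{3/8})>0$.

The vector $\partial_up(e_j,\vartheta_j)-\psi(\sqrt{v_j})\one$ is nonpositive and vanishes at all $i\ge j$. Its coordinate $j-1$ is at least $-\lambda/(am)$. Hence $(e_j,\vartheta_j)_{1\le j\le m}$ is an $\omega$-chain with $\omega=\lambda/(am)$.

Replacing $Z$ by $Z+\beta$ and $\vartheta_j$ by $\vartheta_j+\sg\beta(j)$ leaves $\Omega_j$ unchanged and adds $(\sg\lambda-1)\beta$ to $\partial_up$. For $\|\beta\|_\infty\le2\omega/|\sg\lambda-1|$ and large $m$, the second moments are at most $e^{1/2}-1+\|\beta\|_\infty^2\le1$. These translates therefore steer the chain, and Proposition \ref{prop:track} applies. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:counter}}

\step{Step 1: A code for the digits.}
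We construct subsets $C_0,\dots,C_{Q-1}$ of a set $E$ with $B-3$ elements such that
\begin{equation}\label{eq:code}
|d-d'|\le1\ \text{ and }\ C_{d''}\subset C_d\cup C_{d'}\quad\Longrightarrow\quad d''\in\{d,d'\}.
\end{equation}
The subsets of $\mathbb Z/q\mathbb Z$ of size $\lfloor q/2\rfloor$ can be listed as $A_0,\dots,A_{Q-1}$ so that consecutive sets differ by the exchange of one element. This is the revolving door order \cite[Section 7.2.1.3]{Knuth}. Let $\Sigma_d\in\mathbb Z/q\mathbb Z$ be the sum of the elements of $A_d$.

In a separate set of $\lceil19\log q\rceil$ points, choose subsets $(V_x)_{x\in\mathbb Z/q\mathbb Z}$ such that $V_x\not\subset V_y\cup V_z$ whenever $x\notin\{y,z\}$. To see that they exist, put each point in each subset independently with probability $1/3$. The probability of failure is at most $q^3(23/27)^{19\log q}<1$.

Set $C_d=A_d\sqcup V_{\Sigma_d}$. Under the hypothesis of \eqref{eq:code}, $\Sigma_{d''}$ equals $\Sigma_d$ or $\Sigma_{d'}$. Also, $A_d$, $A_{d'}$ and $A_{d''}$ lie in a set of at most $\lfloor q/2\rfloor+1$ elements. Distinct subsets of size $\lfloor q/2\rfloor$ of such a set have distinct sums. This proves \eqref{eq:code}.

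\step{Step 2: The counter.}
Let $I'_d=[d/Q,(d+1)/Q]$ for $0\le d<Q$. Define the continuous map $\Theta:[0,1]\to[0,1]$ by setting, on $I'_d$,
$$
\Theta(x)=Qx-d\quad(d\text{ even}),\qquad \Theta(x)=d+1-Qx\quad(d\text{ odd}).
$$
Its inverse branch $\phi_d:[0,1]\to I'_d$ is affine with slope $(-1)^d/Q$.

Let $I_j=[j/N,(j+1)/N]$ for $0\le j<N$. For $1\le i\le n$, the iterate $\Theta^{i-1}$ is affine on $I_j$ and maps it into a unique interval $I'_d$. Denote this digit by $d_i(j)$, and the sign of the slope by $\sigma_i(j)$. Then
\begin{equation}\label{eq:signs}
\sigma_1(j)=1,\qquad \sigma_{i+1}(j)=(-1)^{d_i(j)}\sigma_i(j)\quad(i<n).
\end{equation}
For $j\ge1$ we also have
\begin{equation}\label{eq:next}
d_i(j)\in\{d_i(j-1),\ d_i(j-1)+\sigma_i(j-1)\}.
\end{equation}
Indeed, if $\Theta^{i-1}$ is affine on $I_{j-1}\cup I_j$, the two images are adjacent intervals, ordered according to the sign of the slope. Otherwise $\Theta^{i-1}(j/N)\in\{0,1\}$. Both images then contain this end point, and the two digits agree.

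A \emph{label} is a triple $(\sigma,d,d')$ made of a sign and two digits with $d'\in\{d,d+\sigma\}$. Number the labels from $1$ to $M$, where $M\le4Q$. For $j\ge1$, the triple $(\sigma_i(j-1),d_i(j-1),d_i(j))$ is a label by \eqref{eq:next}. Let $\kappa_i(j)$ be its number, and put $\kappa_i(0)=0$.

We work with vectors $v$ having $nB+1$ coordinates. Level $0$ has the single coordinate $t_0$. Level $i\in\{1,\dots,n\}$ has the $B$ coordinates $t_i$, $y_i$, $y_i'$ and $(\chi_{i,e})_{e\in E}$. The point $v^j\in[0,1]^{nB+1}$ is given by
$$
t_i=\Theta^i(j/N),\qquad y_i=\frac{\kappa_i(j)}{M},\qquad y_i'=y_i^2,\qquad \chi_{i,e}=\un_{e\in C_{d_i(j)}} .
$$

\step{Step 3: Affine forms that recognize the labels.}
For $1\le i\le n$ and the label $(\sigma,d,d')$ with number $\kappa$, put
\begin{align*}
K_{i,\kappa}(v)&=\sigma\big(\phi_d(t_i)-t_{i-1}\big)-\sum_{e\notin C_d\cup C_{d'}}\chi_{i,e},\\
H_{i,\kappa}(v)&=K_{i,\kappa}(v)+\frac1N\Big(\frac{1/2-\kappa^2}{M^2}+\frac{2\kappa}{M}y_i-y_i'\Big).
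\end{align*}
We claim that $K_{i,\kappa}(v^j)\le0$ for all $j$. At $v^j$ we have $t_{i-1}\in I'_{d_i(j)}$ and $t_i=\Theta(t_{i-1})$. There are three cases.
\begin{itemize}
\item If $d_i(j)=d$, both terms of $K_{i,\kappa}$ vanish.
\item If $d_i(j)=d'=d+\sigma$, the sum vanishes. The first term is nonpositive, because $\phi_d(t_i)\in I'_d$ and $t_{i-1}\in I'_{d+\sigma}$.
\item Otherwise the sum is at least $1$ by \eqref{eq:code}, and the first term is at most $1$.
\end{itemize}
Moreover, $K_{i,\kappa}(v^j)=0$ if $\kappa=\kappa_i(j)$. The sum then vanishes because $d'=d_i(j)$. The first term vanishes because $j/N$ also belongs to $I_{j-1}$, so that $t_{i-1}\in I'_d$.

At $v^j$, the bracket in $H_{i,\kappa}$ equals $\big(1/2-(\kappa-\kappa_i(j))^2\big)/M^2$. Consequently,
\begin{equation}\label{eq:select}
H_{i,\kappa}(v^j)>0\ \text{ if }\kappa=\kappa_i(j),\qquad H_{i,\kappa}(v^j)<0\ \text{ otherwise.}
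\end{equation}

\step{Step 4: The gradients.}
Let $H_0(v)=t_0-1/(2N)$ and
$$
F=H_0^++\sum_{i=1}^nQ^{1-i}\sum_{\kappa=1}^MH_{i,\kappa}^+ .
$$
We have $H_0(v^j)=(j-1/2)/N$, so $F(v^{N-1})\ge1/2$. By \eqref{eq:select}, $F$ vanishes near $v^0$. For $j\ge1$, it coincides near $v^j$ with the affine function $H_0+\sum_iQ^{1-i}H_{i,\kappa_i(j)}$. We read off its coefficients, with $\sigma_i$ and $d_i$ evaluated at $j-1$.
\begin{itemize}
\item The coefficient of $t_0$ is $1-\sigma_1=0$.
\item For $1\le i<n$, that of $t_i$ is $Q^{-i}\big((-1)^{d_i}\sigma_i-\sigma_{i+1}\big)=0$, by \eqref{eq:signs}.
\item That of $t_n$ is $\pm1/N$. Those of $y_i$ and $y_i'$ are at most $2/N$ in absolute value.
\item That of $\chi_{i,e}$ is nonpositive, and it vanishes if $e\in C_{d_i(j-1)}\cup C_{d_i(j)}$.
\end{itemize}
Thus every partial derivative of $F$ at $v^j$ is at most $2/N$. It is at least $-2/N$ for every coordinate that is nonzero in $v^{j-1}$ or in $v^j$.

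\step{Step 5: Passing to the simplex.}
Associate an asset with each coordinate of $v$. For a coordinate of level $i$, the weight of this asset is the coordinate multiplied by $\varpi_i=2^{-i-1}/B$. At $v^j$ these weights add up to less than $1$. Share the remaining mass equally among the other $m-nB-1\ge1$ assets. This defines $u_j$.

On $\Delta_m$ we have $\ip{\one}{u}=1$, so each of the affine forms $H_0$ and $Q^{1-i}H_{i,\kappa}$ can be written as $\ip{h_l}{u}$. Then $f=F$ on $\Delta_m$, which gives $ii)$. None of these forms vanishes at any $u_j$.

As a function of $v$, each $H_{i,\kappa}$ has coefficients in $[-1,1]$ and constant term in $[-2,2]$, and it involves only levels $i-1$ and $i$. As a linear form in $u$, it therefore has supremum norm at most $1/\varpi_i+2\le2^{i+2}B$. The same bound holds for $H_0$ with $i=0$. Since $Q\ge6$,
$$
\sum_l\|h_l\|_\infty\le4B\Big(1+4Q\sum_{i\ge1}2^iQ^{1-i}\Big)\le4B(1+12Q)\le\Lambda .
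$$
This proves $i)$.

Finally, let $r_j$ be the gradient of $F$ at $v^j$ with each coordinate of level $i$ divided by $\varpi_i$, extended by zero on the other assets. Then $r_j\in\nabla f(u_j)+\R\one$ and $r_0=0$. Step 4 gives \eqref{eq:chain} with $\omega=2/(N\varpi_n)=\omega_0$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:lower}}

We use the objects of Proposition \ref{prop:counter}, with $q$ and $n$ to be chosen.

\step{Step 1: The law of the returns.}
Let $0<\gamma\le\gamma_0:=\min\{a,1-a\}/10$, and put
$$
\pi_l=\frac{\gamma\|h_l\|_\infty}{\Lambda},\qquad \pi_+=a-\sum_l\pi_l,\qquad \pi_-=1-a-\sum_l\pi_l,\qquad \bar h=\frac{1}{2\Lambda}\sum_lh_l .
$$
Since $\sum_l\pi_l\le\gamma$, we have $\pi_\pm\ge9\gamma$ and $\|\gamma\bar h/\pi_\pm\|_\infty\le1/18$. Let $\xi$ be uniform on $[1/4,1/2]^m$, and let $\zeta$ be uniform on a small cube centered at the origin. Define $Z=\sg V$, where $V$ is the mixture
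$$
V=\begin{cases}
\pm\dfrac{h_l}{2\|h_l\|_\infty}+\zeta&\text{with probability $\pi_l$, for each $l$ and each sign,}\\[2mm]
\xi+\gamma\bar h/\pi_+&\text{with probability }\pi_+,\\[1mm]
-\xi-\gamma\bar h/\pi_-&\text{with probability }\pi_- .
\end{cases}
$$
We take the cube so small that $V\in[-1,1]^m$ and that $\zeta$ never changes the sign of any $\ip{V}{u_j}$. This is possible because $\ip{h_l}{u_j}\ne0$. The law $\nu$ of $Z$ is absolutely continuous.

All coordinates of $V$ are positive in the second case and negative in the third. In the first case, for each $l$ and $j$, exactly one sign gives $\ip V{u_j}\ge0$. Hence
$$
\PP(\ip V{u_j}\ge0)=a,\qquad \E V=\tfrac38(\pi_+-\pi_-)\one,
$$
and
$$
\E\big[V\un_{\ip V{u_j}\ge0}\big]=\frac{\gamma}{2\Lambda}\sum_l\operatorname{sign}\big(\ip{h_l}{u_j}\big)h_l+\gamma\bar h+\tfrac38\pi_+\one=\frac\gamma\Lambda\nabla f(u_j)+\tfrac38\pi_+\one .
$$
Put $x_j=(u_j,0)$ and $\rho=\lambda\gamma/(a\Lambda)$. For a number $c_0$ that does not depend on $j$, we obtain
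$$
\partial_\theta p(x_j)=0,\qquad \partial_up(x_j)=\rho\nabla f(u_j)+c_0\one,\qquad p(x_j)=\rho f(u_j)+c_0 .
$$
So $(x_j)$ is an $\omega$-chain with $\omega=\rho\omega_0$, and $p(x_{N-1})-p(x_0)\ge\rho/2$.

\step{Step 2: The simulated laws.}
Let $\|b\|_\infty\le2\omega$ and $\beta=192\,\sg b/\pi_-$. In the third case of the mixture only, multiply the density of $\xi$ by $1+\ip{\beta}{\xi-\frac38\one}$. As $\pi_-\ge\frac9{10}(1-a)$, this factor differs from $1$ by at most
$$
\frac{m\|\beta\|_\infty}{8}\le\frac{54\,m\,\omega}{1-a}.
$$
We therefore obtain a $\delta$-faithful law as soon as
\begin{equation}\label{eq:faithful}
\rho\,\omega_0\le\frac{(1-a)\delta}{54m^2}.
\end{equation}
The coordinates of $\xi$ are independent with variance $1/192$, so the modification adds $b$ to $-\E Z$. It does not affect the event $\{\ip V{u_j}\ge0\}$, nor the distribution of $V$ on that event. Thus $\partial_\theta p(x_j)$ remains zero and $b$ is added to $\partial_up(x_j)$. Under \eqref{eq:faithful}, the $\delta$-faithful laws steer the chain.

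\step{Step 3: Choice of the parameters.}
Take the largest $\gamma\le\gamma_0$ for which \eqref{eq:faithful} holds. If $\omega_0\le1/8$, Proposition \ref{prop:track} shows that the error $\rho(1/2-2\omega_0)\ge\rho/4$ is attained. Inserting the values of $\Lambda$ and $\omega_0$, we attain the error
\begin{equation}\label{eq:general}
\frac cB\min\Big\{\frac1Q,\ \frac{(Q/2)^n\delta}{m^2}\Big\}.
\end{equation}

For $i)$, note that $Q\ge2^q/(q+1)$ and that $B/q\to1$ as $q\to\infty$. We can therefore fix $q=q(\varepsilon)$ with $(Q/2)^{1/B}>2-\varepsilon$. Take $n=\lfloor(m-2)/B\rfloor$. For large $m$ we have $\omega_0\le1/8$ and $(Q/2)^n/m^2\ge(2-\varepsilon)^m$. Then \eqref{eq:general} gives $i)$ with $c_\varepsilon=c/(BQ)$.

For $ii)$, take $n=1$ and $q=m-\lceil19\log m\rceil-5$. Then $B\le m-2$. Since $19\log2<14$, we have $c\,m^{-15}2^m\le Q\le2^m$, and $\omega_0\le1/8$ for large $m$. If $\delta\le4^{-m}$, the second term in the minimum \eqref{eq:general} is the smaller one. The attained error is then at least $c\,Q\delta/m^3\ge c\,m^{-18}2^m\delta$. \hfill$\square$

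\begin{thebibliography}{99}

\bibitem{APPS} I.~Anagnostides, I.~Panageas, N.~Patris, and T.~Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26:193--205, 2001.

\bibitem{Cai} Y.~Cai, G.~Farina, J.~Grand-Cl\'ement, C.~Kroer, C.-W.~Lee, H.~Luo, and W.~Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{CGH} M.~Costa, S.~Gadat, and L.~Huang. CV@R penalized portfolio optimization with biased stochastic mirror descent. arXiv:2402.11999, 2024.

\bibitem{EFF} P.~Erd\H{o}s, P.~Frankl, and Z.~F\"uredi. Families of finite sets in which no set is covered by the union of two others. \emph{Journal of Combinatorial Theory, Series A}, 33:158--166, 1982.

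\bibitem{GS} R.~L.~Graham and N.~J.~A.~Sloane. Lower bounds for constant weight codes. \emph{IEEE Transactions on Information Theory}, 26:37--43, 1980.

\bibitem{HLPR} N.~Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. \emph{Conference on Learning Theory}, 2019.

\bibitem{Hu} X.~Hu, L.~A.~Prashanth, A.~Gy\"orgy, and C.~Szepesv\'ari. (Bandit) convex optimization with biased noisy gradient oracles. arXiv:1609.07087, 2016.

\bibitem{Knuth} D.~E.~Knuth. \emph{The Art of Computer Programming}, Volume 4A. Addison-Wesley, 2011.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19:1574--1609, 2009.

\bibitem{PF} S.~Pesme and N.~Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{Advances in Neural Information Processing Systems}, 2023.

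\bibitem{RU} R.~T.~Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem{SSKM} O.~Schlisselberg, U.~Sherman, T.~Koren, and Y.~Mansour. The hidden cost of approximation in online mirror descent. arXiv:2511.22283, 2025.

\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{International Conference on Machine Learning}, 2013.

\bibitem{TD} V.~B.~Tadi\'c and A.~Doucet. Asymptotic bias of stochastic gradient search. \emph{Annals of Applied Probability}, 27:3255--3304, 2017.

\bibitem{Tel} M.~Telgarsky. Benefits of depth in neural networks. \emph{Conference on Learning Theory}, 2016.

\bibitem{VSSK} S.~Vansover-Hager, M.~Schliserman, O.~Schlisselberg, and T.~Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.

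\bibitem{Zhou} Z.~Zhou, P.~Mertikopoulos, N.~Bambos, S.~Boyd, and P.~Glynn. On the convergence of mirror descent beyond stochastic convex programming. \emph{SIAM Journal on Optimization}, 30:687--716, 2020.

\end{thebibliography}
\end{document}
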